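\documentclass[11pt]{article}

\PassOptionsToPackage{numbers,compress}{natbib}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algpseudocode,booktabs,enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathcal I}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Near-Optimal Control without Indexability: An Approximation Scheme for Partially Observable Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a partially observable restless bandit, $N$ independent $K$-state Markov chains evolve unseen, and a controller observes and is paid by $M$ of them at each time. For $K>2$, \citet{Liu2025} and \citet{LiuJia2026} approximate the Whittle index of a single arm. The near-optimality of the resulting multi-armed policy is supported only by experiments.

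We solve the multi-armed problem to any prescribed relative accuracy. For every fixed $K$, we construct a \emph{histogram policy} with
\[
V\ge(1-\varepsilon)\OPT
\]
whose decisions take time quasi-polynomial in $N$. The time bound is uniform in the discount factor $\beta\in[1/2,1)$, apart from its encoding length, and also covers average reward. The budget, rewards, initial beliefs and transition matrices are arbitrary, and no indexability, irreducibility or mixing condition is imposed. The proof rests on a bound for coalescing Markov trajectories: the total influence of all past transitions on the present state is polylogarithmic with high probability, however slowly the chain mixes. As a result, rounding errors do not accumulate under any adaptive policy. We also show that indexability can fail for every $K\ge3$ and every $\beta>1/2$, so the known sufficient condition $\beta\le1/2$ is sharp.
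\end{abstract}

\section{Introduction}

Dynamic programming for a restless bandit needs a number of states exponential in the number of arms. The standard remedy is the index of \citet{Whittle1988}, which is computed one arm at a time. When each arm is a hidden two-state chain revealed by activation, this index exists and has a closed form \citep{LiuZhao2010}.

With $K>2$ hidden states, beliefs are no longer scalar. \citet{Liu2025} derives an approximate index from a linear decision boundary. \citet{LiuJia2026} refine that boundary by a $t$-step lookahead and obtain an $O(\beta^t)$ index error for indexable, nondegenerate arms. The purpose of both constructions is a tractable, nearly optimal policy for the $N$-armed problem. Better index accuracy cannot by itself achieve this purpose. Index policies can lose a constant fraction of the optimum even for $K=2$ \citep{GMS2010}, and we show below that the index need not exist for $K=3$.

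This paper addresses the $N$-armed problem directly. Our main result, Theorem~\ref{thm:main}, gives a policy with value at least $(1-\varepsilon)\OPT$, each of whose decisions takes expected time
\begin{equation}
\mathrm{poly}(L)\cdot\exp\Bigl(C_K\bigl(\varepsilon^{-1}\log(N/\beta)\bigr)^{O(K^3)}\Bigr).
\label{eq:time}
\end{equation}
Here $L$ is the binary length of the input and $C_K$ depends only on $K$. Neither $1/(1-\beta)$ nor a mixing time appears. The arms may all be different, and the budget may be as small as $M=1$. To our knowledge, this is the first approximation scheme for the model with $K>2$.

The policy rounds the transition matrices and the ages of observations, so that the arms fall into polylogarithmically many groups. It then runs dynamic programming on the group sizes. The difficulty is to justify such coarse rounding. A step-by-step error bound grows with the number of arms and with the horizon. It therefore demands inverse-polynomial precision, which leaves the dynamic program exponential.

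We prove instead that inverse-polylogarithmic precision suffices. The true and rounded chains are coupled so that they may separate but tend to merge again. They then agree at most of the times when reward is collected, even though the policy selects those times adaptively and may concentrate on rare states. The same coupling shows that any policy can be made to pause occasionally at little cost. Pauses allow an uninformed controller to catch up with an informed one, which reduces the infinite horizon to a horizon nearly linear in $N$.

\section{Related Work}

\paragraph{Index policies under partial observability.}
The two-state model is treated by \citet{LiuZhao2010}. For two classes of such arms, \citet{OES2016} prove local asymptotic optimality of the Whittle policy, and global asymptotic optimality under a recurrence assumption. Multi-state results include sufficient conditions for myopic optimality \citep{OT2014}, and threshold and index results for structured models \citep{KMK2026,MKK2026}. The closest work is \citep{Liu2025,LiuJia2026}, whose model we use unchanged. Those papers approximate a single-arm quantity, whereas we bound the loss against the optimal joint policy.

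\paragraph{Approximation and asymptotic guarantees.}
General restless bandits are PSPACE-hard \citep{PT1999}. For positively correlated two-state arms and average reward, \citet{GMS2010} give a $(2+\varepsilon)$-approximation. They also show that Whittle's relaxation can have gap $e/(e-1)$, so that relaxation cannot certify a $(1-\varepsilon)$ guarantee at small budgets. Asymptotic results such as \citep{WeberWeiss1990,Hong2023} let the budget grow in proportion to $N$. \citet{Ortner2014} aggregate old observations using mixing times, which gives a model exponential in $N$.

\paragraph{Perturbation and coupling methods.}
Our proof adapts several established ideas. Stationary distributions are stable under small relative changes of transition probabilities \citep{OCinneide1993}; we need a pathwise counterpart that survives adaptive selection. We use random maps as in \citep{ProppWilson1996}, the pivotal interpolation of \citet{Russo1981}, and an induction over time scales in the spirit of metastability theory \citep{FW2012}. Controlling real arms through simulated ones appears in \citep{Hong2023}. Our age groups resemble the exponential histograms of \citet{Datar2002}.

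\section{Model and notation}

There are $N\ge2$ independent arms. Arm $j$ is a Markov chain $X^j_t$ on $\{0,\ldots,K-1\}$ with transition matrix $P_j$, reward vector $B_j\in[0,1]^K$, and law $\omega_j$ at time $1$. All data are rational. At time $t$, the controller activates $M$ arms, sees their states, and receives the sum $r_t$ of their rewards $B_j(X^j_t)$. Actions do not affect the chains. The value of a policy $\pi$ is
\[
V^\pi=\E\sum_{t\ge1}\beta^{t-1}r_t\quad(0<\beta<1),
\qquad
V^\pi=\liminf_{T\to\infty}\frac1T\,\E\sum_{t=1}^Tr_t\quad(\beta=1),
\]
and $\OPT=\sup_\pi V^\pi$. We allow fewer than $M$ activations, since spare activations can be made arbitrarily and ignored.

\paragraph{Start states and clocks.}
We give each arm an extra state $*$, observed at time $0$ and never revisited, whose transition row is $\omega_j$ and whose reward is $0$. Put $\kappa=K+1$ and $p=\kappa!$.

We also use auxiliary models with an integer \emph{clock} $g(s,t)\ge1$. In such a model, an arm last seen in state $x$ at time $s$ and activated at time $t$ shows a state drawn from $P_j^{g(s,t)}(x,\cdot)$. The true clock is $t-s$.

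\paragraph{Reward scale.}
Let $q_j(x)$ be the largest product of transition probabilities along a path from $*$ to $x$, and set $\mu=\max_{j,x}q_j(x)B_j(x)$. A maximizing path can be taken simple, so
\begin{equation}
\mu\le\sum_{j=1}^N\sum_{k=1}^K\E B_j(X^j_k).
\label{eq:mu}
\end{equation}

\paragraph{Parameters.}
Constants, including those in $O(\cdot)$, depend only on $K$; constants in exponents such as $O(K^3)$ are absolute. Assume that $1/\varepsilon$ is an integer and $\varepsilon\le1/10$. Define
\begin{gather*}
n=\lceil N/(\beta\varepsilon)\rceil^{A},\qquad
\ell=\lceil C_0\varepsilon^{-1}(\log n)^{2\kappa+3}\rceil,\\
T_0=N\ell,\qquad T_1=T_0/\varepsilon,\qquad S=T_1+T_0+N,\qquad
\gamma=\varepsilon\beta^K/(NS).
\end{gather*}
The constant $C_0$ is fixed in Lemma~\ref{lem:edit}. With $C_1$ from Lemma~\ref{lem:rescale}, choose the constant $A$ so that
\begin{equation}
n\ge\kappa(NS)^2(NS/\gamma)^{C_1}/\gamma.
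\label{eq:n}
\end{equation}
This is possible because the right side is at most $(AN/(\beta\varepsilon))^{C}$, with $C$ independent of $A$.

\section{The histogram policy}
\label{sec:policy}

We first describe a planner for a horizon $T\le S$. If $\mu=0$, no reward is reachable and there is nothing to plan. Otherwise we remove extremely rare transitions by making them more likely and scaling down the rewards they lead to.

\begin{lemma}[Rescaling]
\label{lem:rescale}
One can compute in polynomial time an instance on the same states, with rewards at most $\bar B=\mu(NS/\gamma)^{C_1}$, such that for every policy and every $t\le S$, the two values of $\E r_t$ differ by at most $\gamma\mu$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:rescale}.
\end{proof}

\paragraph{Arm types.}
In each row of the rescaled instance, designate a largest entry. First, move every entry smaller than $1/n$ into the designated one. A coupling of the trajectories shows that this changes the value of any policy by at most $\kappa(NS)^2\bar B/n\le\gamma\mu$.

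Next, round each other nonzero entry down to a power of $1-1/(2\kappa\ell)$, again giving the remainder to the designated entry. That entry is at least $1/\kappa$, so the matrices before and after this second step satisfy
\begin{equation}
|P'-P|\le\min\{P,P'\}/\ell\quad\text{entrywise}.
\label{eq:closeP}
\end{equation}
Finally, replace rewards below $\bar B/n$ by $0$ and round the others down to the form $\bar B(1-\varepsilon)^i$. This leaves $O((\ell\log n)^{O(K^2)})$ possible arm types.

\paragraph{Time labels.}
Consider the integer intervals $I=[ip2^k,(i+1)p2^k)$ with $i,k\ge0$. Call $I$ \emph{old at time $t$} if $\ell|I|\le t-\max I$. If $s<t$ lies in a maximal old interval, let $s_t$ be the last point of that interval congruent to $s$ modulo $p$. Otherwise let $s_t=s$. The rounded clock $g(s,t)=t-s_t$ satisfies
\begin{equation}
g(s,t)\equiv t-s\pmod p,\qquad 0\le(t-s)-g(s,t)\le g(s,t)/\ell.
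\label{eq:closeg}
\end{equation}
Old intervals stay old, so $s_{t+1}$ is a function of $s_t$ and $t$. The parent of a maximal old interval is not old. Hence there are $O(\ell)$ maximal old intervals of each length, and $O(\ell)$ past times outside them. There are therefore $O(\ell\log n)$ labels $s_t$ at each time.

\paragraph{Dynamic programming on histograms.}
The \emph{rounded model} has the rounded types and the rounded clock. Classify its arms by type, last observed state, and time label. There are $D=O((\ell\log n)^{O(K^2)})$ classes, and arms in one class are interchangeable. Thus the histogram of class sizes is a sufficient state, and an action specifies how many arms to activate in each class.

There are at most $(N+1)^D$ states and actions per time, and transition probabilities are sums of products of multinomial probabilities. Backward induction solves the rounded model exactly within the bound \eqref{eq:time}. Algorithm~\ref{alg:policy} applies this planner in successive periods.

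\begin{algorithm}[h]
\caption{Histogram policy}
\label{alg:policy}
\begin{algorithmic}[1]
\Require arms $(P_j,B_j,\omega_j)$, budget $M$, discount factor $\beta$, accuracy $\varepsilon$.
\State Draw $o$ uniformly from $\{0,\ldots,S-1\}$.
\For{each period $(s,s+S]$, $s=o-S,o,o+S,\ldots$, omitting times $t\le0$}
\State From the current beliefs, form the problem ending at time $s+S-N$.
\State Rescale and round it, and solve the rounded model.
\State Execute the solution, translating observations by Lemma~\ref{lem:transfer}(a) and (b).
\State In the last $N$ steps of the period, activate arms $1,\ldots,N$ in turn.
\EndFor
\end{algorithmic}
\end{algorithm}

The final sweep keeps the encoding length of the beliefs bounded. We now show that the rounding and the division into periods both cost little.

\section{Near-optimality of the histogram policy}

A \emph{$P$-tape} is a sequence of random maps $F_1,F_2,\ldots$ whose entries $F_s(x)\sim P(x,\cdot)$ are independent over $s$ and $x$. Write $\Phi_{s,t}=F_t\circ\cdots\circ F_{s+1}$. Two trajectories on a tape move independently until they meet, and together afterwards.

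More generally, call an i.i.d.\ sequence of maps with $Q(x,y)=\Pr(F_1(x)=y)$ a \emph{flow} if, for all states $x,y$, all $k$, and all sets $Z$,
\begin{equation}
\Pr\bigl(\Phi_{0,k}(x),\Phi_{0,k}(y)\text{ are equal or both lie in }Z\bigr)\ge Q^k(x,Z)\,Q^k(y,Z).
\label{eq:flow}
\end{equation}
Comparison with two independent chains shows that a tape is a flow. So is the sequence obtained by composing its maps in consecutive groups of equal length. The \emph{influence} of the interval $(u,t]$ is
\[
\I_{u,t}=\max_x\sum_{s=u+1}^t\sum_yQ(\Phi_{u,s-1}(x),y)\,\one\{\Phi_{s,t}(y)\ne\Phi_{u,t}(x)\}.
\]
Its $s$th term is the conditional probability that resampling step $s$ changes the final state.

\begin{lemma}[Bounded influence]
\label{lem:influence}
For each $a>0$ there is $C=C(a,\kappa)$ such that every flow on at most $\kappa$ states satisfies, with probability at least $1-n^{-a}$,
\[
\I_{u,t}\le\Lambda:=C(\log n)^{2\kappa}\qquad\text{for all }0\le u<t\le n.
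\]
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:influence}.
\end{proof}

We use $a=10$. Since $\I_{u,t}\le n$, the lemma gives, for \emph{any} event $E$,
\begin{equation}
\E\Bigl[\one_E\max_{u<t\le n}\I_{u,t}\Bigr]\le\Lambda\Pr(E)+n^{-9}.
\label{eq:select}
\end{equation}
This is what will control the adaptive choices of a policy.

We also need to compare nearby powers of a matrix $P$. Let $d(x)$ be a most likely successor of $x$. The iterate $d^p$ is idempotent. Its image $Z$ and the constant $c=\kappa^{-p}$ therefore satisfy
\begin{equation}
P^p(x,Z)\ge c\ \text{ for all }x,\qquad P^p(z,z)\ge c\ \text{ for }z\in Z.
\label{eq:anchor}
\end{equation}
Let $r=pw$ with $w=\lceil C_2\log n\rceil$ and $C_2$ large. Then, entrywise,
\begin{equation}
P^{r\pm p}\le O(\log n)\,P^r+n^{-9}.
\label{eq:window}
\end{equation}
To see this, consider paths of the chain $P^p$. A path of length $w-1$ visits $Z$ except with probability $n^{-9}$. Repeating the state at its first visit is an injective operation that multiplies its probability by at least $c$. A path of length $w+1$ has two equal consecutive states except with probability $n^{-9}$. Deleting the first such repetition does not decrease its probability, and each resulting path has at most $w+1$ preimages. Both operations preserve the endpoints, which proves \eqref{eq:window}.

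\begin{lemma}[Tape edits]
\label{lem:edit}
Let $F$ be a $P$-tape with trajectory $Y_t=\Phi_{0,t}(*)$. Let $\mathcal G$ be generated by $F$ and by auxiliary variables independent of $F$. Using randomness independent of $\mathcal G$, edit $F$ in one of two ways.
\begin{enumerate}[label=(\alph*)]
\item Given a stochastic matrix $P'$ with $|P'-P|\le P/\ell$, replace each entry $F_s(x)$ independently with probability $1/\ell$ by a draw from $\nu(x,\cdot)$, where $\nu=P+\ell(P'-P)$.
\item Take disjoint segments of $\ell$ consecutive maps, each with a sign. Whether a segment starts at a position, and its sign, may depend on earlier maps and the auxiliary variables. In each segment, choose uniformly a window of $r$ consecutive maps and replace it by $r\pm p$ fresh maps, according to the sign.
\end{enumerate}
The result is a $P'$-tape in case (a) and a $P$-tape in case (b). Let $Y'$ be its trajectory and let $t\le n/2$ be $\mathcal G$-measurable. Put $t'=t$ in case (a). In case (b), obtain $t'$ by adding to $t$ the length changes of the windows ending at or before $t$. Then, for every $E\in\mathcal G$,
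\[
\Pr(E\cap\{Y'_{t'}\ne Y_t\})\le\varepsilon\Pr(E)+1/n.
\]
\end{lemma}
\begin{proof}
\textbf{Case (a).} The matrix $\nu$ is stochastic and $\nu\le2P$. Give each entry an independent uniform stamp in $[0,1]$, and let $F^\tau$ use the replacement exactly at entries with stamp at most $\tau$. This is a $P_\tau$-tape, where $P_\tau=(1-\tau)P+\tau\nu$. We have $P_{1/\ell}=P'$, and $\nu\le4P_\tau$ for $\tau\le1/\ell$.

If $Y'_t\ne Y_t$, some entry changes the state at position $t$ when $\tau$ passes its stamp. We integrate over that stamp. At parameter $\tau$, the entry is unedited with probability $1-\tau$, independently of $\mathcal G$ and the other edits. When it is unedited, its replacement is independent of $\mathcal G$ and $F^\tau$. It can matter only if the trajectory of $F^\tau$ uses it. Summing over entries gives
\[
\Pr(E\cap\{Y'_t\ne Y_t\})\le\int_0^{1/\ell}\frac{4\,\E[\one_E\,\I_{0,t}(F^\tau)]}{1-\tau}\,d\tau
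\le\frac8\ell\bigl(\Lambda\Pr(E)+n^{-9}\bigr).
\]

\textbf{Case (b).} Give each segment an independent uniform stamp, and let $F^\tau$ contain the edits with stamp at most $\tau$. When $F^\tau$ is read from left to right, the choice between an unread original map and a fresh map is made before either is seen. Hence $F^\tau$ is a $P$-tape.

Each window has at least $\ell/2$ possible positions. Given $\mathcal G$, the probability that $t$ lies in a window is thus at most $2r/\ell$. Outside this event, disagreement requires some window before $t$ to change the state at the position corresponding to $t$ when $\tau$ passes its stamp. Stamps above $1-n^{-3}$ account for probability at most $n^{-2}$.

Fix $\tau$. While a segment is unedited, its window position and replacement maps are independent of $\mathcal G$ and $F^\tau$. If the trajectory enters the window at $x$, the replacement sends it to a state with law $P^{r\pm p}(x,\cdot)$. By \eqref{eq:window}, the probability of changing the final state is at most $O(\log n)$ times the corresponding probability for $P^r(x,\cdot)$, plus $\kappa n^{-9}$.

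Group the windows of $F^\tau$ by their starting position modulo $r$. For each residue, the sum of the latter probabilities is at most an influence of the flow formed by composing maps in groups of $r$. Apply \eqref{eq:select} to these $r$ flows and integrate as in case (a). The total disagreement probability on $E$ is at most
\[
\frac{2r}{\ell}\Pr(E)+n^{-2}+
\frac2\ell\int_0^{1-n^{-3}}\frac{O(r\Lambda\log n)\Pr(E)+O(n^{-7})}{1-\tau}\,d\tau.
\]
The coefficient of $\Pr(E)$ is $O((\log n)^{2\kappa+3}/\ell)$. A large enough $C_0$ completes both cases.
\end{proof}

The preceding lemma turns into a way of moving policies between models.

\begin{lemma}[Policy transfer]
\label{lem:transfer}
Let $\pi$ be a policy with horizon at most $S$, for a model with the true or rounded clock and rewards at most $\bar B$. One can construct a policy for each of the following situations.
\begin{enumerate}[label=(\alph*)]
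\item Each $P_j$ is replaced by $P'_j$ with $|P'_j-P_j|\le P_j/\ell$.
\item The true clock is replaced by the rounded clock, or conversely.
\item The clock is true, and $p$ idle steps are inserted at a random place in each successive group of $\ell$ steps of $\pi$.
\end{enumerate}
If $\pi$ earns expected reward $v$ from a given arm at a given step, the new policy earns at least $(1-\varepsilon)v-\kappa\bar B/n$ from that arm at the corresponding step. The overhead is polynomial in $n$ and the input length.
\end{lemma}
\begin{proof}
Give each arm an independent tape and run $\pi$ on these tapes. An activation with clock value $g$ advances the arm by $g$ maps. For a given arm, take as auxiliary variables the other original tapes and the random choices of $\pi$.

For (a), use Lemma~\ref{lem:edit}(a).

For (b), note that the auxiliary variables and the arm's past observations determine its next activation time. They thus determine the old and new clock values $g$ and $g'$. Place $|g'-g|/p$ segments at the start of this stretch of $g$ maps, with the sign of $g'-g$. They fit by \eqref{eq:closeg}, and the edited stretch has length $g'$.

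For (c), use consecutive segments with positive signs. Draw the window positions in advance and use the same positions for every arm. Execute step $t$ of $\pi$ at time $t'$.

In each case, consider the pair of original and edited states at an arm's activations. Given all earlier pairs, and the windows in case (c), the next pair has a known law. It depends only on that arm's previous pair and the activation times, and its edited marginal is the transition law of the new model. This law is computed by polynomially many products and averages of $\kappa^2\times\kappa^2$ matrices. The new controller observes the edited state, samples the original state from its conditional law, and reports the sample to $\pi$. This reproduces the coupling causally.

Finally, apply Lemma~\ref{lem:edit} to the event that $\pi$ activates the given arm at the given step and sees state $x$. Multiply by the reward of $x$ and sum over $x$.
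\end{proof}

\begin{lemma}[Finite-horizon guarantee]
\label{lem:finite}
For $T\le S$, the planner of Section~\ref{sec:policy} earns at least $(1-5\varepsilon)\OPT_T-O(S\gamma)\mu$, where $\OPT_T$ is the optimum of $\E\sum_{t\le T}\beta^{t-1}r_t$.
\end{lemma}
\begin{proof}
Take an optimal policy through the rescaling and the removal of small entries. Transfer it to the rounded matrices and clock by Lemma~\ref{lem:transfer}(a) and (b), and then round the rewards. By \eqref{eq:n}, the optimum of the rounded model is at least $(1-\varepsilon)^3\OPT_T-O(S\gamma)\mu$.

Since \eqref{eq:closeP} is symmetric, the optimal rounded policy can be transferred back by the same lemma. This costs a factor $(1-\varepsilon)^2$ and an additive $O(S\gamma)\mu$. After an observation that is impossible once small entries are removed, the policy may act arbitrarily.
\end{proof}

It remains to justify planning one period at a time. A single sweep does not suffice for this, because another policy keeps gathering information during the sweep. We use idle steps to make up the delay.

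For a joint state $x$, let $U(x)$ be the optimum of $\E\sum_{T_0<t\le T_1}\beta^{t-1}r_t$ when $X_0=x$ is known. Let $\mu(x)$ be the reward scale of that instance.

\begin{lemma}[Catching up]
\label{lem:catch}
Suppose that the coordinates of $X_0$ are independent and unobserved, with known laws. Then
\[
\OPT_{T_1+T_0}\ge(1-2\varepsilon)\E U(X_0)-O(S\gamma)\E\mu(X_0).
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Insert pauses.} Fix $x$ and a policy attaining $U(x)$. Pass to the rescaled instance, apply Lemma~\ref{lem:transfer}(c), and use the resulting policy $\pi_x$ in the original instance. It ends by time $T_1+pT_1/\ell\le T_1+T_0$. Its first $T_0+Np$ steps include $Np$ idle steps.

An original step $t>T_0$ moves to a time $t'>T_0+Np$ with $t'-t\le2pt/\ell$. If $\beta^t\ge1/n$, the extra discount is at least $n^{-2p/\ell}\ge1-\varepsilon$. Steps with $\beta^t<1/n$ contribute at most $NS\bar B/(\beta n)=O(S\gamma)\mu(x)$ in the rescaled instance; for this we take $A$ large enough that \eqref{eq:n} also holds with $\beta n$ in place of $n$. Hence $\pi_x$ earns at least
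\begin{equation}
(1-2\varepsilon)U(x)-O(S\gamma)\mu(x)
\label{eq:paused}
\end{equation}
after time $T_0+Np$.

\textbf{Step 2: Use the pauses to remove a delay.} We may pretend that activating an arm reveals its whole path since time $0$. Indeed, the controller can sample the missing part from its conditional law given the observed endpoints. By the Markov property, the sampled paths, the actions and the rewards have the same joint law as with true revelation.

Spend the first $N$ steps activating every arm. This reveals $x=X_0$. Now follow $\pi_x$, executing its non-idle step $t$ at time
\[
t+\max\{0,N-i(t)\},
\]
where $i(t)$ counts its idle steps before $t$. These times are strictly increasing, exceed $N$, and are at least $t$. Each activation therefore reveals the time-$t$ states that $\pi_x$ needs. After time $T_0+Np$ there is no delay, so the controller collects \eqref{eq:paused}. Averaging over $X_0$ proves the lemma.
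\end{proof}

We can now prove the main result.

\begin{theorem}[Approximation scheme]
\label{thm:main}
Fix $K$. For arbitrary $N$, $M$, transition matrices, rewards, initial beliefs and $\beta\in(0,1]$, Algorithm~\ref{alg:policy} has value at least $(1-O(\varepsilon))\OPT$. After rescaling $\varepsilon$, it therefore satisfies
\[
V\ge(1-\varepsilon)\OPT,
\]
and each decision takes expected time at most \eqref{eq:time}.
\end{theorem}
\begin{proof}
Let $\pi$ be any policy, and first suppose $\beta<1$. Fix the offset and a period $(s,s+S]$ with $s\ge0$. By the Markov property, $\pi$ earns at most $\beta^s\E U(X_s)$ during $(s+T_0,s+T_1]$. The law of $X_s$ is the same under every policy.

Given the history of Algorithm~\ref{alg:policy}, the coordinates of $X_s$ are independent. Apply Lemmas~\ref{lem:finite} and~\ref{lem:catch} conditionally on that history, and bound both reward scales by \eqref{eq:mu}. The algorithm earns in this period at least
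\[
(1-7\varepsilon)\beta^s\E U(X_s)-O(S\gamma)\beta^s\sum_j\sum_{k=1}^K\E B_j(X^j_{s+k}).
\]
In the initial truncated period, both policies start from the same beliefs. There Lemma~\ref{lem:finite} directly gives the comparison with $\pi$, with the error term for $s=0$.

Over the random offset, each time belongs to some interval $(s+T_0,s+T_1]$ with probability $(T_1-T_0)/S\ge1-3\varepsilon$. Always activating arm $j$ is feasible, so $\sum_t\beta^{t-1}\E B_j(X^j_t)\le\OPT$ for every $j$. Summing over periods gives
\[
V\ge(1-10\varepsilon)V^\pi-O(S\gamma N\beta^{-K})\OPT
=(1-10\varepsilon)V^\pi-O(\varepsilon)\OPT.
\]
Take the supremum over $\pi$.

For $\beta=1$, sum over the periods completed by time $T$. The omitted reward is at most $NS$. Divide by $T$ and take the lower limit. For each arm, the averages of $\E B_j(X^j_t)$ converge to a number at most $\OPT$, so the same bound follows.

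A decision requires at most one dynamic program and polynomially many operations for the transfers. Because of the sweeps, beliefs at the start of a period have encoding length polynomial in $L$. Rational probabilities can be sampled exactly in expected polynomial time. This proves \eqref{eq:time}.
\end{proof}

\section{Failure of indexability}

Theorem~\ref{thm:main} does not assume indexability. We now show that this assumption would be a real restriction.

For one arm with passive subsidy $m$, let $\Delta_{\beta,m}(\omega)$ be the optimal active value minus the optimal passive value at belief $\omega$. Indexability requires the set $\{\omega:\Delta_{\beta,m}(\omega)\le0\}$ to grow with $m$. It holds when $K=2$ \citep{LiuZhao2010} and when $\beta\le1/2$ \citep{Liu2025}.

\begin{theorem}[Sharp range of guaranteed indexability]
For every $K\ge3$ and $\beta\in(1/2,1)$, there is a non-indexable $K$-state arm with strictly positive transition probabilities.
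\end{theorem}
\begin{proof}
For $a,b,e\in(0,1)$, let
\[
P=\begin{pmatrix}1&0&0\\1-a&0&a\\0&0&1\end{pmatrix},\qquad
B=(0,b,1),\qquad\omega=(0,1-e,e).
\]
Take $m\in(0,1)$ and subtract $m/(1-\beta)$ from all values. A belief $(1-x,0,x)$ is unchanged by passivity. Its value is therefore $f(x)^+$, where
\[
f(x)=\frac{x(1-m)}{1-\beta}-(1-x)m
\]
is its active value. Since $f$ is affine,
\[
\Delta_{\beta,m}(\omega)=\omega B^\top-m+\beta\Bigl[(1-e)f(a)^++ef(1)-\bigl((1-e)f(a)+ef(1)\bigr)^+\Bigr].
\]
Write $f(a)=\lambda(m_0-m)$, where $\lambda=a/(1-\beta)+1-a$ and $m_0\in(0,1)$. For $m$ near $m_0$, the argument of the last positive part is positive, so
\[
\Delta_{\beta,m}(\omega)=\omega B^\top-m+\beta(1-e)\lambda\,(m-m_0)^+.
\]
Because $\beta/(1-\beta)>1$, we can choose $a$ near $1$ and then $e<m_0$ so that $\beta(1-e)\lambda>1$. Fix $m_1>m_0$ in the range of this formula. Choose $b$ so that $\omega B^\top$ is just below $m_0$. Then
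\[
\Delta_{\beta,m_0}(\omega)<0<\Delta_{\beta,m_1}(\omega),
\]
which contradicts indexability.

For $K>3$, add absorbing states with reward $0$. Finite-horizon values are continuous in $P$ and converge uniformly, so $\Delta_{\beta,m}(\omega)$ is continuous in $P$. Both strict inequalities thus survive a small perturbation making all entries positive.
\end{proof}

\begin{remark}
For $\beta=0.9$, $a=e=1/2$ and $b=0.78$, the gap at $\omega$ is $-0.01$ at subsidy $0.9$ and $0.04125$ at subsidy $0.95$.
\end{remark}

\section{Conclusion}

For any fixed number of hidden states, partially observable restless bandits with state-revealing activation can be controlled within a factor $1-\varepsilon$ of optimal in quasi-polynomial time. This holds for heterogeneous and non-indexable arms, for every budget, and uniformly as $\beta\uparrow1$. The reason is that few past transitions influence the present state of a finite chain, so a coarse histogram retains almost all of the value.

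The constants are large, and we do not propose the algorithm as a practical replacement for index heuristics. We have not obtained a running time polynomial in $N$; whether one exists for every fixed $K$ and $\varepsilon$ remains open.

\begin{thebibliography}{99}
\small
\bibitem[Datar et~al.(2002)]{Datar2002} M.~Datar, A.~Gionis, P.~Indyk, and R.~Motwani. Maintaining stream statistics over sliding windows. \emph{SIAM J. Comput.}, 2002.
\bibitem[Freidlin and Wentzell(2012)]{FW2012} M.~Freidlin and A.~Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 3rd edition, 2012.
\bibitem[Guha et~al.(2010)]{GMS2010} S.~Guha, K.~Munagala, and P.~Shi. Approximation algorithms for restless bandit problems. \emph{J. ACM}, 2010. arXiv:0711.3861.
\bibitem[Hong et~al.(2023)]{Hong2023} Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. \emph{NeurIPS}, 2023.
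\bibitem[Krishna et~al.(2026)]{KMK2026} A.~Krishna, R.~Meshram, and K.~R. Kaza. Optimal threshold type policies for partially observable restless bandits. arXiv:2609.13886, 2026.
\bibitem[Liu(2025)]{Liu2025} K.~Liu. Relaxed indexability and index policy for partially observable restless bandits. 2025. arXiv:2107.11939.
\bibitem[Liu and Jia(2026)]{LiuJia2026} K.~Liu and Q.~Jia. From relaxed indexability to exact indexability: A $t$-step approach for partially observable restless bandits. arXiv:2608.24167, 2026.
\bibitem[Liu and Zhao(2010)]{LiuZhao2010} K.~Liu and Q.~Zhao. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem[Meshram et~al.(2026)]{MKK2026} R.~Meshram, A.~Krishna, and K.~R. Kaza. Whittle index policy for three state collapsing bandits. arXiv:2610.36733, 2026.
\bibitem[O'Cinneide(1993)]{OCinneide1993} C.~O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. \emph{Numer. Math.}, 1993.
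\bibitem[Ortner et~al.(2014)]{Ortner2014} R.~Ortner, D.~Ryabko, P.~Auer, and R.~Munos. Regret bounds for restless Markov bandits. \emph{Theoret. Comput. Sci.}, 2014.
\bibitem[Ouyang et~al.(2016)]{OES2016} W.~Ouyang, A.~Eryilmaz, and N.~Shroff. Downlink scheduling over Markovian fading channels. \emph{IEEE/ACM Trans. Netw.}, 2016. arXiv:1108.3768.
\bibitem[Ouyang and Teneketzis(2014)]{OT2014} Y.~Ouyang and D.~Teneketzis. On the optimality of myopic sensing in multi-state channels. \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem[Papadimitriou and Tsitsiklis(1999)]{PT1999} C.~Papadimitriou and J.~Tsitsiklis. The complexity of optimal queuing network control. \emph{Math. Oper. Res.}, 1999.
\bibitem[Propp and Wilson(1996)]{ProppWilson1996} J.~Propp and D.~Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms}, 1996.
\bibitem[Russo(1981)]{Russo1981} L.~Russo. On the critical percolation probabilities. \emph{Z. Wahrsch. Verw. Gebiete}, 1981.
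\bibitem[Weber and Weiss(1990)]{WeberWeiss1990} R.~Weber and G.~Weiss. On an index policy for restless bandits. \emph{J. Appl. Probab.}, 1990.
\bibitem[Whittle(1988)]{Whittle1988} P.~Whittle. Restless bandits: Activity allocation in a changing world. \emph{J. Appl. Probab.}, 1988.
\end{thebibliography}

\appendix

\section{Notation}

\begin{center}
\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$N,M,K$ & Numbers of arms, activations per step, and hidden states\\
$\kappa,p$ & $K+1$ and $(K+1)!$\\
$\mu,\bar B,\gamma$ & Reward scale, rescaled reward bound, and additive tolerance\\
$n$ & Polynomial bound on lengths and inverse error probabilities\\
$\ell,r$ & Inverse rounding precision and length of an edited window\\
$T_0,T_1,S$ & Catch-up length, comparison horizon, and period length\\
$\Phi_{s,t},\I_{s,t}$ & Composed random map and influence on $(s,t]$\\
\bottomrule
\end{tabular}
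\end{center}

\section{Proof of Lemma~\ref{lem:rescale}}
\label{app:rescale}

\begin{proof}
\textbf{Step 1: Compress the probability scales.} Let $\delta=(\gamma/(NS))^C$ for a large integer constant $C$. Fix an arm, discard unreachable states, and list the others in decreasing order of $q$, starting with $*$. Between consecutive states $x,y$ with $q(y)<\delta q(x)$, place a \emph{cut} with factor $\delta q(x)/q(y)$. Let $\varphi(x)$ be the product of the factors of the cuts before $x$, and put
\[
\tilde q=\varphi q,\qquad\tilde B=B/\varphi.
\]
Consecutive ratios of $\tilde q$ lie in $[\delta,1]$ and equal $\delta$ at cuts. Since $\tilde q\tilde B=qB\le\mu$, we have $\tilde B\le\mu\delta^{-\kappa}$. So we take $C_1=C\kappa$.

Call a transition \emph{down} or \emph{up} if it crosses a cut toward smaller or larger $q$, respectively. For a down transition, set $\tilde P(x,y)=P(x,y)\varphi(y)/\varphi(x)$. The inequality $q(x)P(x,y)\le q(y)$ gives
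\[
P(x,y)\le\tilde P(x,y)\le\tilde q(y)/\tilde q(x)\le\delta.
\]
Multiply the other entries of each row by a common factor in $[1-\kappa\delta,1]$ to make the row stochastic. The old and new rows are within total variation distance $\kappa\delta$.

\textbf{Step 2: Bound path probabilities.} The inequality $q(x)P(x,y)\le q(y)$ also holds for $\tilde q$ and $\tilde P$. In both instances, it holds with an extra factor $\delta$ on the right for up transitions.

A trajectory from $*$ to $z$ contains, at increasing times, the edges of a simple path from $*$ to $z$. The probability of specified transitions at specified times is at most the product of their entries. A union bound over paths and times therefore gives $\Pr(X_t=z)\le(\kappa S)^\kappa q(z)$ for $t\le S$. Splitting a trajectory at an up transition gives in the same way
\[
\Pr(X_t=z,\text{ some transition is up})\le(\kappa S)^{2\kappa+2}\,\delta\,q(z).
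\]
Both bounds hold in the new instance with $\tilde q$. Thus, in either instance, the arm's expected reward at time $t$ is $O(S^\kappa)\mu$, and paths with an up transition contribute $O(S^{2\kappa+2}\delta)\mu$.

\textbf{Step 3: Compare rewards.} Along a path with no up transition, the factors $\varphi$ telescope. Its probability times its final reward therefore changes by a factor in $[1-S\kappa\delta,1]$.

Given this path, the probability that a fixed policy activates the arm at time $t$ differs between the instances by at most $NS\kappa\delta$, by coupling the other arms. Summing over paths and arms bounds the difference in $\E r_t$ by $O(N^2S^{2\kappa+2}\delta)\mu$. This is at most $\gamma\mu$ for large $C$.
\end{proof}

\section{Proof of Lemma~\ref{lem:influence}}
\label{app:influence}

\begin{proof}
Call a quantity \emph{negligible} if, for any prescribed $a$, the constants can be chosen to make it at most $n^{-a}$. Polynomially many negligible quantities have a negligible sum. All intervals below lie in $[0,n]$. Trajectories that have merged stay together, so
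\begin{equation}
\I_{u,t}\le\I_{u,v}+\I_{v,t}.
\label{eq:subadd}
\end{equation}

Say that $(k,Z)$ is \emph{$c$-anchored} if $Q^k(x,Z)\ge c$ for every $x$ and $Q^k(z,z)\ge c$ for every $z\in Z$. By \eqref{eq:anchor}, there is such a pair with $k=p$ and $c=\kappa^{-p}$. Intervals of length at most $p$ have influence at most $p$.

Suppose that $(k,Z)$ is $c$-anchored and that, except with negligible probability, all intervals of length at most $k$ have influence at most $\Lambda_0\ge1$. Put $R=Q^k$. For the $R$-chain started at $z\in Z$, consider the probability that its next visit to $Z$ is at a point other than $z$. Let $\rho$ be the largest of these probabilities. Set
\[
b=\lceil2/(c\rho)\rceil+1,
\]
with $b=\infty$ if $\rho=0$. We prove two claims.
\begin{enumerate}[label=(\roman*)]
\item Except with negligible probability, all intervals of length at most $kb$ have influence $O(\Lambda_0\log^2n)$.
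\item If $\rho>0$, then $(kb,Z')$ is $c'$-anchored for some $Z'\subsetneq Z$, where $c'>0$ depends only on $c$.
\end{enumerate}
Since $\rho=0$ when $|Z|=1$, at most $\kappa$ applications prove the lemma.

\textbf{Step 1: Bound the mean contribution of one block.} Fix an interval of length at most $kb$ and a starting state, and let $Y$ be the trajectory. Divide the interval into blocks of length $wk$, where $w=\lceil C\log n\rceil$; the last block may be shorter. By \eqref{eq:subadd}, every block has influence at most $w\Lambda_0$, except with negligible probability.

Consider a block $I=(v,v+wk]$ with a full block on each side. Its contribution to the influence of the whole interval, for this starting state, is at most
\[
D_I=\sum_{s\in I}\sum_yQ(Y_{s-1},y)\,\one\{\Phi_{s,v+2wk}(y)\ne Y_{v+2wk}\}\le\I_{v,v+wk}.
\]
Condition on the maps up to time $v-wk$. Sample trajectories at the times $v-wk,v-wk+k,\ldots,v+2wk$. Call a trajectory \emph{switching} if these samples include two different points of $Z$. A union bound gives $\Pr(Y\text{ is switching})\le3w\rho$.

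For $s\in I$, let $Y'$ be the trajectory obtained by replacing $F_s$ with an independent copy. Except with probability $(1-c)^w$, the common trajectory is in $Z$ at a sampled time in the preceding block. By \eqref{eq:flow}, except with probability $(1-c^2)^w$, there is a sampled time in the following block at which $Y$ and $Y'$ are equal or both in $Z$. If both events occur and neither trajectory is switching, the trajectories have merged by time $v+2wk$.

The pair $(Y,Y')$ is exchangeable. Consequently,
\[
\Pr(Y_{v+2wk}\ne Y'_{v+2wk})\le2\Pr(Y_{v+wk}\ne Y'_{v+wk},\ Y\text{ is switching})+\text{negligible}.
\]
Sum over $s\in I$. Since $\I_{v,v+wk}\le n$ and this influence is independent of the maps on which we conditioned,
\begin{align}
\E[D_I\mid F_1,\ldots,F_{v-wk}]
&\le2\,\E[\I_{v,v+wk}\one\{Y\text{ is switching}\}\mid F_1,\ldots,F_{v-wk}]+\text{negligible}\nonumber\\
&\le6w^2\Lambda_0\rho+\text{negligible}.
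\label{eq:block}
\end{align}

\textbf{Step 2: Sum over blocks.} Put $\xi_I=\min\{1,D_I/(w\Lambda_0)\}$ and group the blocks by their index modulo $3$. Within a group, the earlier variables are determined by the maps conditioned on in \eqref{eq:block}. There are at most $\min\{b/w,n\}$ full blocks, so the bounds on the conditional means of the $\xi_I$ sum to $O(1)$.

The inequality $e^\xi\le1+2\xi$ on $[0,1]$, applied successively, gives $\E\exp(\sum_I\xi_I)=O(1)$ in each group. By Markov's inequality, $\sum_I\xi_I=O(\log n)$ except with negligible probability. The at most three remaining blocks contribute at most $3w\Lambda_0$. A union bound over intervals and starting states proves (i).

\textbf{Step 3: Remove one point of $Z$.} Suppose $\rho>0$, let $z^*$ attain it, and put $Z'=Z\setminus\{z^*\}$. For $z\in Z$ and $1\le i\le c/(2\rho)$,
\[
R^i(z,z)\ge R^i(z,Z)-i\rho\ge c/2.
\]
The bound $R^i(z,z)\ge c/2$ also holds for $i=1$. Every positive integer $i\le b$ is a sum of at most $16/c^2+1$ such lengths. Hence $R^i(z,z)\ge c_1$ for $0\le i\le b$, where $c_1>0$ depends only on $c$.

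From $z^*$, the number of visits to $Z$ needed to reach $Z'$ has mean $1/\rho$. The expected time to the next visit is always at most $1/c$. So the expected time to reach $Z'$ is at most $1/(c\rho)$, and $Z'$ is reached within $b-1$ steps with probability at least $1/2$.

From any state, the first step enters $Z$ with probability at least $c$. Combining these bounds by the strong Markov property gives $R^b(x,Z')\ge cc_1/2$ for every $x$. We also have $R^b(z,z)\ge c_1$ for $z\in Z'$. This proves (ii) and the lemma.
\end{proof}

\end{document}
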